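\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\bf Elementary Proofs for a Test of\\[2mm] Monotone Equilibrium Strategies}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives short, self-contained proofs of the two main theorems of Hsu, Li, Liu and Takahashi (2026). The first characterizes the action distributions that a monotone Bayesian Nash equilibrium can generate. The second states that a Cram\'er--von Mises test of monotonicity has correct asymptotic level and is consistent. The principal simplification concerns the second theorem. The test statistic and its bootstrap counterpart are the same weighted series evaluated at two nonpositive drifts, so one dominated convergence argument handles both. No result from the literature on moment inequalities is needed, and several restrictions on the tuning parameters can be dropped.
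\end{abstract}

\section{Introduction}

Empirical work on auctions, contests and other games of incomplete information usually recovers a player's type by inverting a monotone equilibrium strategy. It is therefore useful to know when observed actions admit such a strategy, and how to check this in a sample. For first-price auctions, Guerre, Perrigne and Vuong (2000) answer the first question in terms of a quasi-inverse strategy computed from the bid distribution. Hsu, Li, Liu and Takahashi (2026), henceforth HLLT, answer both questions for symmetric games with independent private types and payoffs linear in type. Their Theorem 2.1 reduces rationalizability to monotonicity of the quasi-inverse. Their Theorem 2.2 establishes size control and consistency for a bootstrap test of that monotonicity.

The proof of the second theorem in HLLT rests on several outside arguments. It converts the null hypothesis into moment inequalities by a lemma of Hsu and Shen (2021).\footnote{The conversion goes back to Hsu, Liu and Shi (2019). Hsu, Huber, Lee and Liu (2026) use it, with the same form of test, for continuous treatments. The weighted-average idea in our proof of Lemma \ref{lem:moments} comes from these papers.} It obtains the limits of the statistic and of its bootstrap version separately, by analogy with two lemmas that Donald and Hsu (2016) prove for tests of stochastic dominance. It then passes to convergence of the critical value, which requires a property of the limit distribution that is not verified there.

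This paper replaces that chain with a direct argument, which differs from it in three ways. First, a single lemma gives both limits. Slack moments and moment selection each add a nonpositive drift to the standardized process. Such a drift can only reduce the terms of the series, so limits may be taken one moment at a time. The set of binding moments never has to be approximated as a set, and nearly binding moments need no attention. Second, consistency follows from one term of the series and Markov's inequality, with no bootstrap limit under the alternative. Third, the two required properties of the limit distribution are proved in a paragraph each, without the general theory of Gaussian functionals.

We also prove the rationalization theorem. Here the gain is modest, since the original proof is already elementary and we keep its idea. Defining the types as functions of the actions, and applying the mean value theorem once, replaces the three steps of the sufficiency proof in HLLT.\footnote{That a first-order condition and monotonicity together give global optimality is familiar from mechanism design; see Myerson (1981). Larsen and Zhang (2018) base identification on the associated convex menu of allocations and transfers. HLLT themselves argue from the sign of the marginal payoff in the examples of their Appendix F.}

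Our argument is related to two general approaches to inference on moment inequalities. Andrews and Shi (2013), building on the generalized moment selection (GMS) of Andrews and Soares (2010), develop the type of statistic and critical value used here, including the small constant $\eta$ that protects size when the limit distribution is irregular. They and Hsu, Liu and Shi (2019) establish size control uniformly over distributions, which takes more work. The theorem of HLLT concerns a fixed distribution, and so does ours. Fang and Santos (2019) derive expansions like the one in Lemma \ref{lem:series} from Hadamard directional differentiability and a consistent estimator of the derivative. For a summable series, neither has to be introduced. Finally, the properties in Lemma \ref{lem:gauss} are known, and are commonly deduced from Theorem 11.1 of Davydov, Lifshits and Smorodina (1998). Our direct proof uses two classical devices: conditioning along a line, and rotating two independent Gaussian copies as in the Maurey--Pisier argument (Pisier, 1986).

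Section 2 states the two theorems and the lemmas behind them, and Section 3 concludes. The Appendix contains all proofs. Assumptions and theorems are numbered as in HLLT.

\section{Games of Incomplete Information}

We first describe the game and the rationalization result, then the test, and then the two lemmas that deliver its asymptotic properties.

\subsection{Monotone Equilibrium and Rationalization Result}

Each of $N\ge2$ players chooses an action $B_i$ in $\mathcal B=[\underline b,\overline b]$, where $\underline b<\overline b$. A player of type $v$ receives $vD(B_i,B_{-i})-C(B_i,B_{-i})$, where the allocation rule $D$ and the payment rule $C$ are known. Fix a CDF $G$ on $\mathcal B$. With rivals' actions drawn independently from $G$, write
\[
P(b)=E[D(b,B_{-i})],\qquad T(b)=E[C(b,B_{-i})],\qquad U(b,v)=vP(b)-T(b).
\]

\begin{assumption}\label{as:PT}
The support of $G$ is $\mathcal B$. The functions $P$ and $T$ are continuous on $\mathcal B$ and differentiable on its interior, where $P'>0$. The quasi-inverse $\xi=T'/P'$ has a continuous extension to $\mathcal B$.
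\end{assumption}

Assumption \ref{as:PT} is implied by the conditions under which HLLT prove their theorem, which also include a density for $G$ and second derivatives for $P$ and $T$.\footnote{HLLT impose continuity of $P$ and $T$ at the endpoints at the start of their proof (Appendix D), rather than in their Assumption 2.1. It cannot simply be omitted. Let $G$ be uniform on $[0,1]$, let $D=b$, and let $C=b^2/2$ for $b<1$ and $C=-1$ for $b=1$. Then $\xi(b)=b$, but every type in $(0,1)$ strictly prefers the action $1$ to all others.} It gives
\begin{equation}\label{eq:Ub}
U_b(b,v)=P'(b)\{v-\xi(b)\},\qquad b\in(\underline b,\overline b).
\end{equation}

A joint distribution of $(B_1,\ldots,B_N)$ is \emph{rationalizable by a strictly monotone symmetric equilibrium} if there are i.i.d.\ types $V_i$ with CDF $F$ on a compact interval $\mathcal V$, and a continuous, strictly increasing $s:\mathcal V\to\mathcal B$, with two properties:
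\begin{itemize}
\item[(i)] $(s(V_1),\ldots,s(V_N))$ has the given joint distribution, and beliefs are correct, that is, $s(V_i)\sim G$;
\item[(ii)] for each interior type $v$, the action $s(v)$ is interior and maximizes $U(\cdot,v)$ over $\mathcal B$.
\end{itemize}

\begin{thm}[Rationalizability; HLLT, Theorem 2.1]\label{thm:rat}
Under Assumption \ref{as:PT}, a joint distribution of actions is rationalizable by a strictly monotone symmetric equilibrium if and only if
\begin{itemize}
\item[] (C1) $B_1,\ldots,B_N$ are i.i.d.\ with CDF $G$, and
\item[] (C2) $\xi$ is strictly increasing on $(\underline b,\overline b)$.
\end{itemize}
In that case $F$ is unique: it is the CDF of $\xi(B_1)$.
\end{thm}

\subsection{The Test}

Maintaining (C1), HLLT test
\[
H_0:\ \xi\text{ is weakly increasing}
\]
against its negation $H_1$. From Assumption \ref{as:PT} we now need only that $\xi$ is defined and continuous. Let $a=\overline b-\underline b$, and let $h$ be a measurable function for which $hP'$ is positive and bounded on $(\underline b,\overline b)$. For each integer $q\ge2$, divide $\mathcal B$ into $q$ cells $[b,b+a/q]$ and set
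\[
M(b,q)=\int_b^{b+a/q}h(t)T'(t)\,dt,\qquad W(b,q)=\int_b^{b+a/q}h(t)P'(t)\,dt.
\]
Let $\mathcal L$ be the countable set of triples $j=(b_1,b_2,q)$ in which $b_1>b_2$ are left endpoints of cells of the $q$-th partition. Define
\begin{equation}\label{eq:nu}
\nu_j=M(b_2,q)W(b_1,q)-M(b_1,q)W(b_2,q).
\end{equation}

\begin{lemma}\label{lem:moments}
$H_0$ holds if and only if $\nu_j\le0$ for every $j\in\mathcal L$.
\end{lemma}

Lemma \ref{lem:moments} is Lemma 2.1 of HLLT, and it is proved from scratch in Appendix B. We next describe the data and the estimators.

\begin{assumption}\label{as:data}
The sample consists of $n=NL$ i.i.d.\ actions from $L$ games, with $N$ fixed and $L\to\infty$.
\end{assumption}

Let $\widehat\nu$ be obtained by inserting estimators of $M$ and $W$ into (\ref{eq:nu}), and let $\widehat\nu^*$ be its analog after resampling games. Put
\[
Z=\sqrt n(\widehat\nu-\nu),\qquad Z^*=\sqrt n(\widehat\nu^*-\widehat\nu).
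\]
These are elements of $\ell^\infty(\mathcal L)$, the space of bounded sequences with the supremum norm $\|\cdot\|$. The symbols $\Pr$, $E$, $\pto$ and $O_p$ refer to the joint law of the sample and the bootstrap draw, while $\Pr^*$ and $E^*$ condition on the sample. Dependence on $n$ is usually suppressed.

\begin{assumption}\label{as:clt}
$Z$ converges weakly in $\ell^\infty(\mathcal L)$ to a centered Gaussian process $\Phi$.
\end{assumption}

\begin{assumption}\label{as:var}
The variances $\sigma_j^2=\mathrm{Var}(\Phi_j)$ have estimators with $\sup_j|\widehat\sigma_j^2-\sigma_j^2|\pto0$. Moreover, $\sigma_{j_0}^2>0$, where $j_0$ is the only index with $q=2$.
\end{assumption}

\begin{assumption}\label{as:boot}
Conditionally on the sample, $Z^*$ converges weakly to $\Phi$ in probability.
\end{assumption}

\begin{assumption}\label{as:gms}
The positive constants $\beta_n$ and $\kappa_n$ satisfy $\beta_n\to\infty$, $\kappa_n\to\infty$ and $\kappa_n/\sqrt n\to0$.
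\end{assumption}

Assumptions \ref{as:clt} and \ref{as:boot} have their usual meaning. In particular, for bounded Lipschitz functions $f$ on $\ell^\infty(\mathcal L)$,
\begin{equation}\label{eq:BL}
Ef(Z)\to Ef(\Phi),\qquad E^*f(Z^*)\pto Ef(\Phi).
\end{equation}
Every $f$ used below is built from countable sums or suprema of coordinates, so no measurability problem arises.

Fix $\epsilon>0$ and weights $Q_j>0$ with $\sum_jQ_j<\infty$. Define the inverse standard errors and the GMS function by
\[
\widehat w_j=\max\{\widehat\sigma_j^2,\epsilon\widehat\sigma_{j_0}^2\}^{-1/2},\qquad
\psi_j=-\beta_n\,1\{\sqrt n\,\widehat w_j\widehat\nu_j<-\kappa_n\},
\]
and let $w_j=\max\{\sigma_j^2,\epsilon\sigma_{j_0}^2\}^{-1/2}$.\footnote{On the event that $\widehat\sigma^2_{j_0}$ is not positive, whose probability vanishes, set $\widehat w_j=1$.} Write $x_+=\max\{x,0\}$ and $S(x)=\sum_{j\in\mathcal L}Q_j(x_j)_+^2$. With products taken coordinatewise, the statistic of HLLT and its bootstrap version are
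\begin{equation}\label{eq:stats}
\widehat T=S(\sqrt n\,\widehat w\widehat\nu)=S(\widehat wZ+\sqrt n\,\widehat w\nu),
\qquad
\widehat T^*=S(\widehat wZ^*+\psi).
\end{equation}
Let $\widehat J(t)=\Pr^*(\widehat T^*\le t)$. Given a level $\alpha$ and a small $\eta>0$, the test rejects when $\widehat T$ exceeds
\[
\widehat c_\eta=\sup\{t:\widehat J(t)\le1-\alpha+\eta\}+\eta.
\]
Here ``small'' means only $\eta<\alpha$, without which $\widehat c_\eta$ would be infinite.

\begin{thm}[Size and Power; HLLT, Theorem 2.2]\label{thm:test}
Let Assumptions \ref{as:data}--\ref{as:gms} hold, and let $0<\eta<\alpha<1$. Then\\
(a) under $H_0$, $\lim_{L\to\infty}\Pr(\widehat T>\widehat c_\eta)$ exists and is at most $\alpha-\eta$;\\
(b) under $H_1$, $\lim_{L\to\infty}\Pr(\widehat T>\widehat c_\eta)=1$.
\end{thm}

Theorem \ref{thm:test} contains the original statement. HLLT further assume that $\alpha<1/2$, that $\beta_n$ is nondecreasing and that $\beta_n/\kappa_n\to0$. None of these conditions is used here.

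\subsection{Two Lemmas}

Both statistics in (\ref{eq:stats}) have the form $S(\widehat wX+d)$, and under $H_0$ both drifts $d$ are nonpositive. Let $\mathcal L^o=\{j:\nu_j=0\}$, which may be empty, and define
\[
\varphi(x)=\sum_{j\in\mathcal L^o}Q_j(w_jx_j)_+^2,\qquad Y=\varphi(\Phi),\qquad J(t)=\Pr(Y\le t).
\]
Because $w$ is bounded and $Q$ is summable, the triangle inequality in $\ell^2(Q)$ shows that $\sqrt\varphi$ is Lipschitz on $\ell^\infty(\mathcal L)$.

\begin{lemma}\label{lem:series}
Let Assumption \ref{as:var} hold. Let $X$ and $d$ be random sequences indexed by $\mathcal L$, depending on $n$, with $\|X\|=O_p(1)$ and $d\le0$. Suppose that, for each fixed $j$, $d_j\pto0$ if $j\in\mathcal L^o$ and $d_j\pto-\infty$ otherwise. Then
\[
S(\widehat wX+d)-\varphi(X)\pto0.
\]
\end{lemma}

Lemma \ref{lem:series} asks for no uniformity in the convergence of the drift, so its conditions can be checked for one moment at a time.

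\begin{lemma}\label{lem:gauss}
(a) $\Pr(Y=t)=0$ for every $t>0$. (b) If $0<J(c)<1$, then $J(t)>J(c)$ for every $t>c$.
\end{lemma}

Lemma \ref{lem:gauss} says that the distribution of $Y$ has neither positive atoms nor gaps. It covers the case $Y=0$, so degenerate null distributions need no separate treatment.

\begin{remark}
{\rm The proof of Theorem \ref{thm:test} uses the game only through Lemma \ref{lem:moments}. It therefore applies to any countable family of inequalities $\nu_j\le0$ for which Assumptions \ref{as:clt}--\ref{as:gms} hold, with $j_0$ any fixed index of positive variance. This includes the inequalities with observed covariates in Section 4.1 of HLLT, whenever they satisfy those assumptions.}
\end{remark}

\section{Conclusion}

This paper proves the rationalization theorem and the size and power theorem of HLLT by elementary means. The first follows from the first-order condition and the mean value theorem. For the second, summable weights and nonpositive drifts allow the statistic and the bootstrap to be analyzed together and term by term. As in HLLT, the conclusions are pointwise in the distribution of the data, and convergence of the estimated moments and their bootstrap is taken as an assumption.

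\appendix
\begin{center}
{\LARGE\bf Appendix}
\end{center}

\section{Proofs for Theorems}

\noindent{\bf Proof of Theorem \ref{thm:rat}:}

\noindent{\bf Necessity and uniqueness.} Property (i) gives (C1). The compact set $s(\mathcal V)$ has $G$-probability one, so it equals $\mathcal B$. By (ii) and (\ref{eq:Ub}), $\xi(s(v))=v$ for interior $v$, and hence for all $v\in\mathcal V$ by continuity. Thus $\xi=s^{-1}$, which gives (C2). Also $V_i=\xi(s(V_i))$ has the law of $\xi(B_i)$, which determines $F$.

\medskip
\noindent{\bf Sufficiency.} By (C2) and continuity, $\xi$ is an increasing homeomorphism of $\mathcal B$ onto a compact interval $\mathcal V$. Set $V_i=\xi(B_i)$ and $s=\xi^{-1}$. The types are i.i.d.\ by (C1), and $s(V_i)=B_i$, so (i) holds. For $b^*=s(v)$ and any other $b\in\mathcal B$, the mean value theorem and (\ref{eq:Ub}) give a point $t$ strictly between them with
\[
U(b,v)-U(b^*,v)=P'(t)\,(b-b^*)\,\{\xi(b^*)-\xi(t)\}<0.
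\]
Since $s$ maps interior types to interior actions, (ii) holds.~~~~$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:test}:}
Put $p=1-\alpha+\eta\in(0,1)$. Under either hypothesis,
\begin{equation}\label{eq:bounds}
\|\widehat w-w\|\pto0,\qquad \|Z\|=O_p(1),\qquad \|Z^*\|=O_p(1).
\end{equation}
The first claim follows from Assumption \ref{as:var} alone, because the variance floor $\epsilon\sigma_{j_0}^2$ is positive. For the others, use $f(x)=\min\{1,(\|x\|-m)_+\}$ in (\ref{eq:BL}) with $m$ large, and take expectations in the bootstrap statement.

\medskip
\noindent{\bf Step 1 (A common limit under $H_0$):}
By Lemma \ref{lem:moments}, the drifts $\sqrt n\,\widehat w\nu$ and $\psi$ in (\ref{eq:stats}) are both nonpositive. Fix $j$.
\begin{itemize}
\item If $\nu_j=0$, the first drift is zero. Also $\sqrt n\,\widehat w_j\widehat\nu_j=O_p(1)$ and $\kappa_n\to\infty$, so $\Pr(\psi_j=0)\to1$.
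\item If $\nu_j<0$, the first drift tends to $-\infty$ in probability. Also $\widehat w_j\widehat\nu_j\pto w_j\nu_j<0$ and $\kappa_n/\sqrt n\to0$, so $\Pr(\psi_j=-\beta_n)\to1$, and $-\beta_n\to-\infty$.
\end{itemize}
Lemma \ref{lem:series} therefore gives
\begin{equation}\label{eq:approx}
\widehat T-\varphi(Z)\pto0,\qquad \widehat T^*-\varphi(Z^*)\pto0.
\end{equation}
Let $f:\mathbb R\to[0,1]$ be Lipschitz and equal to zero for all large arguments. Then $f\circ\varphi$ is bounded and Lipschitz, because $u\mapsto f(u^2)$ and $\sqrt\varphi$ are Lipschitz. By (\ref{eq:approx}), $f(\widehat T)-f(\varphi(Z))$ and $f(\widehat T^*)-f(\varphi(Z^*))$ tend to zero in $L^1$. Hence (\ref{eq:BL}) yields $Ef(\widehat T)\to Ef(Y)$ and $E^*f(\widehat T^*)\pto Ef(Y)$. Squeezing the indicator of $(-\infty,t]$ between such functions shows that $\widehat T$ converges in distribution to $Y$, and that $\widehat J(t)\pto J(t)$ at each continuity point $t$ of $J$.

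\medskip
\noindent{\bf Step 2 (Size):}
Let $c=\min\{t:J(t)\ge p\}\ge0$, and take continuity points $t_1<c<t_2$ of $J$. Then $J(t_1)<p$ by the definition of $c$. Also $J(t_2)>p$, by Lemma \ref{lem:gauss}(b) if $J(c)<1$ and trivially otherwise. With probability tending to one, $\widehat J(t_1)<p<\widehat J(t_2)$, and on that event $t_1\le\widehat c_\eta-\eta\le t_2$. As $t_1$ and $t_2$ can be arbitrarily close to $c$, we get $\widehat c_\eta\pto c+\eta>0$. By Lemma \ref{lem:gauss}(a) and Slutsky's theorem,
\[
\Pr(\widehat T>\widehat c_\eta)\to\Pr(Y>c+\eta)\le1-J(c)\le\alpha-\eta.
\]
This proves (a).\footnote{Lemma \ref{lem:gauss}, and with it Gaussianity, serves only to show that the limit exists. Taking $t_1>c-\eta$ and using only the lower bound on $\widehat c_\eta$ already gives $\limsup\Pr(\widehat T>\widehat c_\eta)\le\Pr(Y\ge t_1+\eta)\le\alpha-\eta$.}

\medskip
\noindent{\bf Step 3 (Power):}
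Under $H_1$, Lemma \ref{lem:moments} gives an index $j$ with $\nu_j>0$, so
\[
\widehat T/n\ge Q_j(\widehat w_j\widehat\nu_j)_+^2\pto Q_jw_j^2\nu_j^2>0.
\]
It remains to show that $\widehat c_\eta=O_p(1)$. Since $\psi\le0$, we have $\widehat T^*\le\|\widehat w\|^2\|Z^*\|^2\sum_kQ_k=O_p(1)$. If $\widehat c_\eta>m+\eta$, then $\widehat J(m)\le p$, that is, $\Pr^*(\widehat T^*>m)\ge\alpha-\eta$. Markov's inequality gives
\[
\Pr(\widehat c_\eta>m+\eta)\le\frac{\Pr(\widehat T^*>m)}{\alpha-\eta}.
\]
Thus $\widehat c_\eta=O_p(1)$, which proves (b).~~~~$\Box$

\section{Proofs for Lemmas}

\noindent{\bf Proof of Lemma \ref{lem:moments}:}
Since $hT'=\xi\cdot hP'$ and $W>0$, the ratio $A(b,q)=M(b,q)/W(b,q)$ is a weighted average of $\xi$ over its cell, and $\nu_j$ has the sign of $A(b_2,q)-A(b_1,q)$. If $\xi$ is weakly increasing, the average over the left cell cannot exceed that over the right cell, so $\nu_j\le0$. Otherwise there are $x<y$ and $m$ with $\xi(x)>m>\xi(y)$. For large $q$, continuity gives $\xi>m$ on a cell containing $x$ and $\xi<m$ on a cell containing $y$. This pair of cells has $\nu_j>0$.~~~~$\Box$

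\bigskip
\noindent{\bf Proof of Lemma \ref{lem:series}:}
Let
\[
\Delta_j=\big|(\widehat w_jX_j+d_j)_+^2-1\{j\in\mathcal L^o\}(w_jX_j)_+^2\big|,
\]
and recall that $\|\widehat w-w\|\pto0$ under Assumption \ref{as:var}. For each $j$, $\Delta_j\pto0$. Indeed, for $j\in\mathcal L^o$ the two arguments are $O_p(1)$ and differ by $o_p(1)$, while for other $j$ both terms vanish with probability tending to one. Because $d\le0$, every $\Delta_j$ is at most
\[
K=1+(\|\widehat w\|^2+\|w\|^2)\|X\|^2=O_p(1).
\]
Thus $E[\Delta_j/K]$ lies in $[0,1]$ and tends to zero for each $j$. Dominated convergence for the summable weights gives $E[\sum_jQ_j\Delta_j/K]\to0$. Hence $\sum_jQ_j\Delta_j=K\cdot o_p(1)=o_p(1)$.~~~~$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:gauss}:}
(a) If $Y=t>0$, then $\Phi_j>0$ for some $j\in\mathcal L^o$. By countability, it suffices to show that $\Pr(Y=t,\Phi_j>0)=0$ for each $j\in\mathcal L^o$. This is immediate if $\sigma_j=0$. Otherwise, regress each coordinate on $\Phi_j$ to write $\Phi_k=r_k\Phi_j+R_k$, where $r_j=1$, $R_j=0$, and the sequence $R$ is independent of $\Phi_j$. For fixed $R$, the map
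\[
u\mapsto\sum_{k\in\mathcal L^o}Q_kw_k^2(r_ku+R_k)_+^2,\qquad u>0,
\]
is a sum of nonnegative convex functions, and its $j$-th term $Q_jw_j^2u^2$ is strictly convex. It therefore equals $t$ for at most two values of $u$. Since $\Phi_j$ has a density, conditioning on $R$ proves the claim.

\medskip
(b) Suppose instead that $0<J(c)=J(t)<1$ for some $t>c$. Let $\Phi'$ be an independent copy of $\Phi$, and set $Y_\theta=\varphi(\Phi\cos\theta+\Phi'\sin\theta)$. Each $Y_\theta$ has CDF $J$, and $\theta\mapsto Y_\theta$ is continuous. With probability $J(c)\{1-J(t)\}>0$, we have $Y_0\le c$ and $Y_{\pi/2}>t$. On that event, $Y_\theta\in(c,t)$ for some rational $\theta$. But $\Pr(c<Y_\theta<t)=0$ for each of these countably many $\theta$, a contradiction.~~~~$\Box$

\end{document}
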